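\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cmod}{\mathcal{Q}_{\mathrm{model}}}
\newcommand{\Cprod}{\mathcal{Q}_{\mathrm{prod}}}

\begin{document}
\title{The Sample Complexity of Model Based Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Replacing the squared error by an $\ell_p$ norm makes non-linear regression
robust to outliers, at the price of a non-smooth and non-convex objective. We
determine how many accesses to the $n$ training samples are needed to find an
$\eps$-stationary point. When an access returns the residual of a sample and its
Jacobian, as in model-based optimization (MBO), the answer is
$\Theta(\min\{n\eps^{-2},\eps^{-4}\})$, for every $p$ and for arbitrary
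randomized algorithms. Hence the better of full-batch MBO and the stochastic
subgradient method is optimal. Variance reduction, which saves a factor $\sqrt n$
for smooth losses, saves nothing even for least absolute deviations. When an
access is one forward and backward pass, $1\le p\le2$, and the residual dimension
$N$ is large, the answer rises to
$\tilde\Theta(\min\{\sqrt n\,\eps^{-3},\eps^{-4}\})$. For a fixed number of
samples it is $\Theta(\min\{\sqrt N\eps^{-2},\eps^{-3}\})$ for every $N$. All
lower bounds come from one construction, which forces any algorithm to solve a
fresh convex sub-problem for each iteration of MBO.
\end{abstract}

\section{Introduction}\label{sec:intro}
Robust versions of auto-encoders, multi-target regression, and matrix
factorization are trained by solving
\begin{equation}\label{eq:problem}
\min_{\theta\in\reals^d}\ f(\theta)\triangleq\frac1n\sum_{i=1}^n\|F_i(\theta)\|_p ,
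\end{equation}
where the smooth map $F_i:\reals^d\to\reals^N$ is the residual of sample $i$.
Moharrer, Kamran, Yeh, and Ioannidis \cite{moharrer} solve
Prob.~\eqref{eq:problem} by \emph{Model-Based Optimization} (MBO) \cite{ochs}.
Each iteration linearizes the residuals inside the norms, and a stochastic method
solves the resulting convex sub-problem. They observe large gains over stochastic
gradient descent, and they leave open the sample complexity of reaching a
stationary point.

Two bounds are known. Full-batch MBO finds an $\eps$-stationary point with
$O(n\eps^{-2})$ sample accesses \cite{dp}, and stochastic methods need
$O(\eps^{-4})$ \cite{dd}. For smooth losses, variance reduction improves these to
$O(n+\sqrt n\,\eps^{-2})$ and $O(\eps^{-3})$ \cite{spider}. There is reason to
hope for the same here. The non-smooth part of \eqref{eq:problem} is known
explicitly, everything unknown is smooth, and consecutive sub-problems are almost
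identical. We show that no such improvement exists, for MBO or for any other
algorithm.

Our contributions are the following, with smoothness constants and the initial gap
set to one.
\begin{itemize}
\item With access to residuals and Jacobians, the complexity of
Prob.~\eqref{eq:problem} is $\Theta(\min\{n\eps^{-2},\eps^{-4}\})$ for all $p$ and
$N$ (Thm.~\ref{thm:model}). The lower bound persists if an algorithm may query a
sample exponentially many times per access (Cor.~\ref{cor:visits}).
\item With access only to forward and backward passes and $1\le p\le2$, every
algorithm needs
$\Omega(\eps^{-2}\min\{n+n^{3/4}\sqrt N,\ \sqrt n/\eps,\ \eps^{-2}\})$ accesses
(Thm.~\ref{thm:prod}). For large $N$ this is tight up to a logarithm, so MBO needs
polynomially fewer accesses than any gradient method when $n$ is polynomially
smaller than $\eps^{-2}$.
\item A Jacobian costs $N$ passes, but $O(\sqrt N)$ passes per sample and
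iteration are enough to run MBO (Prop.~\ref{prop:upper}). For fixed $n$ this is
optimal. When both $n$ and $N$ take intermediate values, our bounds for passes
leave a gap of up to $n^{1/4}$.
\end{itemize}
Sec.~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:problem} defines
the problem. Upper bounds are in Sec.~\ref{sec:mbo} and lower bounds in
Sec.~\ref{sec:lower}. Sec.~\ref{sec:conclusion} concludes, and the appendices
contain the remaining proofs.

\section{Related Work}\label{sec:related}
\noindent\textbf{Model-Based Methods.} Drusvyatskiy and Paquette \cite{dp} show
that $O(\eps^{-2})$ prox-linear iterations suffice. With first-order inner solvers
they obtain $\tilde O(n\eps^{-2}+\sqrt n\,\eps^{-3})$ for finite sums. Davis and
Drusvyatskiy \cite{dd} prove the $O(\eps^{-4})$ bound for stochastic model-based
methods. Variance reduction does help when the average lies \emph{inside} the
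non-smooth function \cite{zhangxiao}; in \eqref{eq:problem} it lies outside. Our
$\sqrt N$ upper bound adapts the lazy Hessian updates of Doikov et al.\
\cite{lazy}.

\noindent\textbf{Lower Bounds for Stationary Points.} Carmon et al.\ \cite{carmon}
introduced non-convex chain functions whose coordinates must be discovered one at
a time. We use this idea, together with their random rotation and soft projection.
Arjevani et al.\ \cite{arjevani} slow each discovery by noise, and
\cite{litian,zhanghe} slow it by inserting a convex chain. Woodworth and Srebro
\cite{ws} treat convex finite sums. Recent works give lower bounds for
individually smooth finite sums \cite{peng}, for finite-sum minimax problems
\cite{wu}, and for general weakly convex functions \cite{lipan,liu}, where
$\eps^{-4}$ subgradients are necessary. These results do not cover
Prob.~\eqref{eq:problem}. For example, the weakly convex bound holds for a single
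function, whereas MBO solves \eqref{eq:problem} with $n=1$ in $O(\eps^{-2})$
accesses.

\noindent\textbf{Matrix-Vector Complexity.} Lower bounds for linear algebra against
randomized algorithms are proved in \cite{braverman,chewi,dem}. Like these works,
we rely on the unexplored part of an invariant random matrix staying invariant. We
need a linear system that remains hard for a new right-hand side after a number of
products \emph{linear} in its dimension. We obtain it from a martingale of
resolvents (App.~\ref{app:unitary}).

\section{Robust Regression and Oracles}\label{sec:problem}
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the
Euclidean and operator norms. The Lipschitz constant of $\|\cdot\|_p$ on
$\reals^N$ is $c_p=N^{\max\{1/p-1/2,\,0\}}$. The letters $c,C$ denote positive
absolute constants, and asymptotic notation hides only such constants.

\noindent\textbf{Robust Regression.} An \emph{instance} is a problem
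\eqref{eq:problem}, in any dimension $d$, whose Jacobians $DF_i$ satisfy, for all
$i,\theta,\theta'$,
\begin{equation}\label{eq:class}
c_p\|DF_i(\theta)\|\le L,\qquad
c_p\|DF_i(\theta)-DF_i(\theta')\|\le\beta\|\theta-\theta'\|,
\end{equation}
and for which $f(0)-\inf f\le\Delta$. Then $f+\frac\beta2\|\cdot\|^2$ is convex.
Let $\hat\theta$ minimize $f+\beta\|\cdot-\theta\|^2$. As in \cite{dd,dp}, we call
$\theta$ \emph{$\eps$-stationary} if $2\beta\|\theta-\hat\theta\|\le\eps$. The
vector $2\beta(\theta-\hat\theta)$ is the gradient of the Moreau envelope at
$\theta$, and it belongs to $\partial f(\hat\theta)$.

\noindent\textbf{Oracles.} We consider two ways of accessing a sample.
\begin{itemize}
\item A \emph{model query} $(i,\theta)$ returns $F_i(\theta)$ and $DF_i(\theta)$.
This is what one inner step of the method in \cite{moharrer} uses.
\item A \emph{product query} $(i,\theta,v,y)$ returns $F_i(\theta)$,
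$DF_i(\theta)v$, and $DF_i(\theta)^\top y$. This is what automatic differentiation
provides. Two such queries give a subgradient of $\|F_i\|_p$.
\end{itemize}
Let $\Cmod$ and $\Cprod$ be the least numbers of queries of each type with which a
randomized algorithm finds an $\eps$-stationary point of every instance with
probability at least $2/3$. Computation between queries is free. Put
\[
T\triangleq\beta\Delta/\eps^2,\qquad K\triangleq L/\eps .
\]
Throughout, we assume that $n\ge3$, that $T$ exceeds a large absolute constant, and
that $\sqrt T\le K\le T$. The conditions on $T$ and $K$ hold for all small $\eps$
when $\beta\Delta\le L^2$.

\section{Upper Bounds via MBO}\label{sec:mbo}
The regularized model function at $\theta$ is the convex function
\[
f_\theta(v)\triangleq\frac1n\sum_{i\in[n]}\|F_i(\theta)+DF_i(\theta)v\|_p
+\frac\beta2\|v\|^2 .
\]
We use MBO with a trust region of radius $\varrho=\eps/(2\beta)$. Starting from
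$\theta=0$, we repeat the following step $\lceil80T\rceil$ times:
\begin{equation}\label{eq:mbo}
\theta\leftarrow\theta+v,\quad\text{where }\|v\|\le\varrho\text{ and }
\E f_\theta(v)\le\min_{\|v'\|\le\varrho}f_\theta(v')+\frac{\beta\varrho^2}{20}.
\end{equation}
The output is the starting point of a uniformly random step.

\begin{proposition}\label{prop:upper}
For every $p\in[1,\infty]$, we have $\Cmod=O(T\min\{n,K^2\})$ and
\[
\Cprod=O\big(T\min\{n\sqrt N,\ nK,\ \sqrt n\,K\log K,\ K^2\}\big).
\]
\end{proposition}
The term $n\sqrt N$ comes from recomputing the Jacobians only once every $\sqrt N$
steps. The other terms are essentially those of \cite{dp,dd}. The proof is in
App.~\ref{app:upper}.

\section{Lower Bounds}\label{sec:lower}
\subsection{Main Results}
\begin{theorem}\label{thm:model}
For every $p\in[1,\infty]$ and $N\ge1$,
\[
\Cmod=\Theta\Big(\frac{\beta\Delta}{\eps^2}\min\Big\{n,\frac{L^2}{\eps^2}\Big\}\Big).
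\]
\end{theorem}

\begin{corollary}\label{cor:visits}
Let $\min\{n,K^2\}\ge C$. The lower bound of Thm.~\ref{thm:model} still holds if a
query returns all derivatives of $F_i$ at $\theta$, and up to
$\exp(c\min\{n,K^2\})$ consecutive queries to one sample are charged as a single
access.
\end{corollary}

\begin{theorem}\label{thm:prod}
For every $p\in[1,2]$ and $N\ge1$,
\[
\Cprod=\Omega\big(T\min\{n+n^{3/4}\sqrt N,\ \sqrt n\,K,\ K^2\}\big).
\]
\end{theorem}

By Prop.~\ref{prop:upper}, Thm.~\ref{thm:prod} is tight when $N=O(1)$, when
$n=O(1)$, and when $n\ge K^2$. It is tight up to a factor $\log K$ when
$N\ge K^2/\sqrt n$. In this last regime, for $n\le K^2$, the ratio $\Cprod/\Cmod$
is $\Omega(K/\sqrt n)$.

The proofs rest on the following observation. Over a step of length $\eps$,
smoothness allows each residual to depart from its linearization by only $\eps^2$.
Near the kink of the norm, however, this is enough to move the solution of the
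sub-problem to an unrelated point. We use that solution as the key to a lock,
which hides the next descent direction.

\subsection{Locks}
Fix a small absolute constant $\gamma$, with $1/\gamma$ an integer, and positive
integers $\nu\le n/3$, $k$, and $M$. Let $\Lambda:\reals^M\to\reals^N$ be linear
with
\begin{equation}\label{eq:embed}
c\|r\|\le\|\Lambda r\|_p\le c_p\|\Lambda r\|\le\|r\|\qquad\text{for all }r.
\end{equation}
For $M=1$ this is possible with equality throughout: use a constant vector if
$p\le2$ and a coordinate vector if $p>2$. For $p\le2$ it is possible whenever
$M\le N/2$. Indeed, Kashin's theorem \cite{kashin} gives a subspace of dimension
$\lfloor N/2\rfloor$ on which $\|y\|_1\ge c\sqrt N\|y\|$, and hence
$\|y\|_p\ge c\,c_p\|y\|$.

A \emph{lock} consists of matrices $A_i\in\reals^{M\times M}$ and vectors
$b_i,\kappa_i\in\reals^M$, $i\in[\nu]$, with
\begin{equation}\label{eq:lock}
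\|A_i\|\le2k,\quad\|A_i^{-1}\|\le1,\quad\|b_i\|,\|\kappa_i\|\le1,\quad
\|\kappa_i-A_i^{-1}b_i\|\le\gamma^2 .
\end{equation}
For $w=(w_1,\dots,w_\nu)\in(\reals^M)^\nu$, we measure the distance to the key
$\kappa$ by
\[
\delta(w)=\frac1\nu\sum_{i\in[\nu]}\psi(\sqrt\nu\,w_i-\kappa_i),\qquad
\psi(r)=\frac{\|r\|^2}{1+\|r\|^2}.
\]
We say that $w$ \emph{touches} the lock if $\delta(w)\le2\gamma^2$. Let
$\hat w_i=w_i/\|w_i\|$, or a fixed unit vector if $w_i=0$. With
$r=\sqrt\nu w_i-\kappa_i$, we have
$\|\kappa_i\|-\langle\hat w_i,\kappa_i\rangle\le2\min\{\|r\|,1\}\le2\sqrt{2\psi(r)}$.
By Jensen's inequality, touching therefore implies
\begin{equation}\label{eq:touch}
\frac1\nu\sum_i\langle\hat w_i,\kappa_i\rangle\ge\frac1\nu\sum_i\|\kappa_i\|-4\gamma .
\end{equation}

\subsection{The Hard Objective}
Let $m=2\lceil k\sqrt\nu\rceil$, and let $S$ be a multiple of $3m$. We divide the
\emph{stages} $t=0,\dots,S-1$ into \emph{epochs} $e=0,1,\dots$ of length $3m$. The
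middle stages of an epoch, $3me+m\le t<3me+2m$, are \emph{locked}. Such a stage
has a lock $(A_{i,e},b_{i,t},\kappa_{i,t})_{i\in[\nu]}$, with distance function
$\delta_t$. The matrices are shared within the epoch. For unlocked stages, we set
$b_{i,t}=0$ and say that every $w$ touches.

Fix a $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on
$[1,\infty)$, and $\sigma'>0$ on $(0,1)$. Define
\[
\Gamma(s)=\sigma(2s-1),\quad\Psi(s)=\sigma(s-\tfrac14),\quad
\Phi(s)=\sigma(\tfrac{s+2}4),\quad\eta(s)=\int_{-\infty}^{s-1}\sigma .
\]
Let $G_t=1-\sigma(\delta_t/\gamma^2-1)$ for locked $t$, and $G_t\equiv1$ otherwise.
Fix smooth $[0,1]$-valued functions $\chi$ and $\rho$. The first is supported in
$(-\frac12,\frac12)$ with $\chi(0)=1$. The second is supported in $(0,3)$ and
equals $1$ on $[1,2]$.

To keep the variables bounded, fix a smooth $\varphi:[0,\infty)\to[0,2]$ with
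$\varphi(s)=s$ on $[0,1]$, $0\le\varphi'\le1$, and $\varphi'=0$ on $[3,\infty)$.
For $a>0$ put
\[
\pi_a(v)=a\,\varphi(\|v\|/a)\,v/\|v\|,\qquad B_a(v)=a^2\eta(\|v\|/a).
\]
The map $\pi_a$ is the identity on the ball of radius $a$. It is $1$-Lipschitz, is
bounded by $2a$, and has second derivative $O(1/a)$. The penalty $B_a$ is convex,
has Hessian $O(1)$, vanishes for $\|v\|\le a$, and has radial slope $a$ for
$\|v\|\ge2a$.

The variable is $\theta=(x,\tau,w)\in\reals^{d_0}\times\reals\times(\reals^M)^\nu$.
Given orthonormal $u_1,\dots,u_S\in\reals^{d_0}$, set $a=4\sqrt S$, $z_0=1$, and
$z_t=\langle u_t,\pi_{2a}(x)\rangle$ for $t\in[S]$. Define
\begin{align}
r_i&=\sqrt\nu\sum_e\rho(\tau/m-3e)\,A_{i,e}\,\pi_m(w)_i
-\sum_{t=0}^{S-1}\chi(\tau-t)\Gamma(z_t)\,b_{i,t},\nonumber\\
P(z)&=\sum_{t=1}^S\Big(\eta(-2z_t)-\Psi(z_t)\big(1+\Phi(z_{t-1})\big)\Big),\nonumber\\
f_0(\theta)&=\frac{C_1}\nu\sum_{i\in[\nu]}\|\Lambda r_i\|_p
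+C_2\Big|\tau-\sum_{t=1}^S\Gamma(z_t)\Big|+C_3P(z)+C_4\big(B_a(x)+B_1(w)\big)\nonumber\\
&\quad-\sum_{t=0}^{S-1}\chi(\tau-t)\,\Gamma(z_t)\,G_t(w)\,\Phi(z_{t+1}).\label{eq:hard}
\end{align}
We call the $t$-th term of the last sum \emph{gate $t$}. The terms act as follows.
The term $P$ forces the large coordinates of $z$ to form a prefix $z_1,\dots,z_t$.
The absolute value sets the clock $\tau$ to $t$. The residuals $r_i$ then lead $w$
to the key of stage $t$. Only there does gate $t$ push $z_{t+1}$ upwards and
reveal $u_{t+1}$.

\begin{lemma}\label{lem:nostat}
There are absolute constants $c_0,C_1,\dots,C_4>0$ such that, for all locks, every
subgradient of $f_0$ at a point with $z_S\le1$ has norm greater than $c_0$.
\end{lemma}

\begin{lemma}\label{lem:scale}
Let $k\sqrt\nu\le cK$. There is an $S=\Theta(T)$ for which $f_0$, after adding a
constant and rescaling, is an instance of Prob.~\eqref{eq:problem} whose
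$\eps$-stationary points all have $z_S>1/2$. Each sample holds one $r_i$, or the
term inside the absolute value, or the sum of the remaining terms.
\end{lemma}
Both lemmas are proved in App.~\ref{app:geometry}.

\subsection{Phases}\label{sec:phases}
Draw $u_1,\dots,u_S$ uniformly, and draw the locks independently of them from a
distribution given below. Let $F^{(t)}$ denote the residuals of
Lemma~\ref{lem:scale} after deleting gate $t$ and replacing $z_s$ by $0$ for all
$s>t$. They depend only on the matrices, on $u_s$ and $b_{i,s}$ for $s\le t$, and
on $\kappa_{i,s}$ for $s<t$.

Fix an algorithm and an integer $Q\ge0$. Treat the output as a last query that is
repeated forever. We run the algorithm in \emph{phases} $t=0,\dots,S-1$. Phase $t$
ends at the first query whose $w$ touches the lock of stage $t$, or at its
$(Q+1)$-st query, whichever comes first. This closing query is answered by
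$F^{(t+1)}$, and the earlier ones by $F^{(t)}$. A phase is \emph{short} if it has
at most $Q$ queries.

\begin{lemma}\label{lem:phases}
Let $k\sqrt\nu\le cK$. Suppose that, for every algorithm, the expected fraction of
locked stages whose phase is short is at most $1/8$. Then finding an
$\eps$-stationary point takes $\Omega(T(Q+1))$ queries.
\end{lemma}
\begin{proof}
The queries of phase $t$ depend on the $u_s$ only through $u_1,\dots,u_t$, and
$\|\pi_{2a}(x)\|\le16\sqrt S$. Take $d_0\ge CS\log(S(Q+1))$. By concentration on
the sphere and a union bound, with probability at least $0.99$ every query of
every phase $t$ has $|z_s|<1/4$ for all $s>t$.

On this event the answers are those of the true instance. Indeed, $\Gamma(z_s)$,
$\Psi(z_s)$, and $\eta(-2z_s)$ vanish near the query for $s>t$, so these $z_s$
enter only through gate $t$. If the query does not touch, then $G_t=0$ near it, and
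the true residuals agree locally with $F^{(t)}$. At a closing query they agree
locally with $F^{(t+1)}$, because gate $t+1$ has the factor $\Gamma(z_{t+1})=0$.

By Markov's inequality, with probability at least $3/4$, at least half of the $S/3$
locked stages have a phase of length $Q+1$. Suppose that both events hold and that
the algorithm makes at most $S(Q+1)/6$ queries, output included. Then the output
belongs to some phase, so it has $z_S<1/4$. By Lemma~\ref{lem:scale}, the
algorithm fails with probability at least $0.74$.\qed
\end{proof}

\subsection{Two Kinds of Locks}
\noindent\textbf{Sign Locks.} Take $M=k=1$ and $A_{i,e}=1$, and let
$b_{i,t}=\kappa_{i,t}$ be independent uniform signs.

\begin{proof}[of Thm.~\ref{thm:model}]
The upper bound is in Prop.~\ref{prop:upper}. For the lower bound, take
$\nu=\lfloor\min\{n/3,c^2K^2\}\rfloor$ and $Q=\lfloor\nu/40\rfloor$. If $Q=0$, no
phase is short. Otherwise, fix a locked $t$. Consider the \emph{dry run} of phase
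$t$, in which $Q$ queries are answered by $F^{(t)}$ whether or not they touch. The
phase is short only if one of these queries touches.

An answer of $F^{(t)}$ depends on at most one sign $b_{i,t}$. Counting the previous
closing query, at most $Q+1\le\nu/20$ signs are seen. Given the dry run, the others
are independent and uniform. By \eqref{eq:touch}, a query touches only if the
unseen signs contribute at least $1/2$ to $\frac1\nu\sum_i\hat w_i\kappa_{i,t}$. By
Hoeffding's inequality, this has probability at most $e^{-\nu/8}$. So the phase is
short with probability at most $Qe^{-\nu/8}\le1/8$, and Lemma~\ref{lem:phases}
applies.\qed
\end{proof}

\begin{proof}[of Cor.~\ref{cor:visits}]
The true and simulated residuals agree near each query, so all their derivatives
agree. Allow $e^{\nu/16}$ queries per access. End a phase at its first touching
query or at the first query of its $(Q+1)$-st access, and enlarge $d_0$ to cover
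the extra queries. At most $Q+1$ signs are seen as before, and the union bound
becomes $Qe^{-\nu/16}\le1/8$, since $\nu\ge40$. Every phase that reaches its
$(Q+1)$-st access starts at least $Q$ new accesses.\qed
\end{proof}

\noindent\textbf{Unitary Locks.} Let $k$ be a multiple of $3/\gamma^2$, and put
\[
\lambda=1-1/k,\qquad\ell=\gamma k,\qquad J=k\lceil2\ln(1/\gamma)\rceil,\qquad
D=3mJ/\gamma^2 .
\]
Identify $\reals^M$ with $\mathbb C^D$, where $M=2D$. Draw Haar unitary matrices
$O_{i,e}$ and uniform unit vectors $\xi_{i,t}$, all independent. Dropping indices,
set
\begin{equation}\label{eq:unitary}
\begin{gathered}
A=k(I-\lambda O),\qquad\tilde b=\sum_{j=0}^{\ell-1}(\lambda O)^j\xi,\\
b=\frac{\tilde b}{\max\{\|\tilde b\|,\sqrt\ell\}},\qquad
\kappa=\frac1k\sum_{j=0}^{J-1}(\lambda O)^jb .
\end{gathered}
\end{equation}
Then \eqref{eq:lock} holds, because $\|\kappa-A^{-1}b\|\le\lambda^J\le\gamma^2$.

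\begin{lemma}\label{lem:unitary}
For product queries and $Q+1=\gamma^2k\nu/3$, unitary locks satisfy the hypothesis
of Lemma~\ref{lem:phases} on short phases.
\end{lemma}
We prove Lemma~\ref{lem:unitary} in App.~\ref{app:unitary}.

\begin{proof}[of Thm.~\ref{thm:prod}]
Let $\nu=\lfloor n/3\rfloor$. Since $D=O(k^2\sqrt\nu)$, the requirements $M\le N/2$
and $k\sqrt\nu\le cK$ hold for all
$k\le k_*\triangleq c\min\{\sqrt N/n^{1/4},K/\sqrt n\}$. If $k_*\ge3/\gamma^2$,
Lemmas~\ref{lem:phases} and~\ref{lem:unitary} give $\Omega(Tnk_*)$. This is the
claim, as $n=O(n^{3/4}\sqrt N)$ in this case. Otherwise the claimed bound is
$O(T\min\{n,K^2\})$, and it follows from Thm.~\ref{thm:model} because
$\Cprod\ge\Cmod$.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
In the worst case, robust regression costs as many sample accesses as solving
$\Theta(\beta\Delta/\eps^2)$ unrelated convex sub-problems. No inner solver lets
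MBO improve on both a full batch and the stochastic subgradient method. On the
other hand, access to Jacobians gives a polynomial advantage over all gradient
methods when residuals are high-dimensional and the accuracy is high. It remains
open whether the cost per iteration for product queries is $n+n^{3/4}\sqrt N$,
$n\sqrt N$, or in between. Product queries for $p>2$, and gaps $\Delta$ much
larger than $L^2/\beta$, are also not settled here.

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
After $j$ steps, the stochastic subgradient method returns a point with
$\E(2\beta\|\theta-\hat\theta\|)^2=O(L\sqrt{\beta\Delta/j})$ \cite{dd}. This gives
$O(TK^2)$ for both oracles. The other bounds use \eqref{eq:mbo}.

\smallskip\noindent\textbf{Outer Iterations.} By \eqref{eq:class},
$f(\theta+v)\le f_\theta(v)\le f(\theta+v)+\beta\|v\|^2$. The right side is
$\beta$-strongly convex in $v$ with minimizer $\hat v=\hat\theta-\theta$. Hence
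$f_\theta(\hat v)\le f(\theta)-\frac\beta2\|\hat v\|^2$. If $\theta$ is not
$\eps$-stationary, then $\|\hat v\|>\varrho$, and convexity gives
$f_\theta(\varrho\hat v/\|\hat v\|)\le f(\theta)-\beta\varrho^2/2$. In all cases
$f_\theta(0)=f(\theta)$. Summing over the steps, the output fails with probability
at most $\frac1{10}+2\Delta/(80T\beta\varrho^2)=\frac15$.

It remains to count the queries per step. With $n$ model queries, $f_\theta$ is
known exactly. For product queries we use two inner solvers.

\smallskip\noindent\textbf{Smoothing.} Replace $\|\cdot\|_p$ by its Moreau envelope
with parameter $\beta\varrho^2/(20c_p^2)$. This changes $f_\theta$ by at most
$\beta\varrho^2/40$ and makes each summand $O(\beta K^2)$-smooth. Katyusha
\cite{katyusha} minimizes an average of $n$ convex $H$-smooth functions plus a known
$\beta$-strongly convex term, reducing the expected error by a factor $q$ with
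$O((n+\sqrt{nH/\beta})\log q)$ gradients. Here
$q=O(L/(\beta\varrho))=O(K)$. A step thus costs $O(\sqrt nK\log K)$ queries if
$n\le K^2$. If $n>K^2$, the bound $O(TK^2)$ is smaller anyway.

\smallskip\noindent\textbf{Lazy Jacobians.} Suppose that we know matrices $J_i$ such
that $E_i=DF_i(\theta)-J_i$ satisfies $c_p\|E_i\|\le h\beta\varrho$, with $h\ge1$.
The sub-problem is a saddle problem over $\|v\|\le\varrho$ and vectors $y_i$ in the
dual unit ball of $\ell_p$, with objective
\[
\Big(\frac1n\sum_i\langle y_i,F_i(\theta)+J_iv\rangle+\frac\beta2\|v\|^2\Big)
+\frac1n\sum_i\langle y_i,E_iv\rangle .
\]
Give $\zeta=(v,y)$ the Hilbert norm
$|\zeta|^2=\|v\|^2/\varrho^2+\sum_i\|y_i\|^2/(nc_p^2)$. Feasible points have
$|\zeta|^2\le2$. Let $\mathcal A$ be the monotone operator of the bracket together
with the constraints; it is known after $n$ queries. Let $\mathcal B$ be the linear
operator of the last term. Its norm is at most $\mu=h\beta\varrho^2$, and applying
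it costs $n$ queries. Starting from $0$, run Tseng's iteration \cite{tseng}
\[
\zeta'=(I+\mathcal A/\mu)^{-1}(\zeta-\mathcal B\zeta/\mu),\qquad
\zeta^+=\zeta'-\mathcal B(\zeta'-\zeta)/\mu .
\]
Then $\mu(\zeta-\zeta^+)\in(\mathcal A+\mathcal B)\zeta'$ and
$|\zeta^+-\zeta'|\le|\zeta-\zeta'|$. For every $\zeta^*$, it follows that
\[
2\langle\zeta-\zeta^+,\zeta'-\zeta^*\rangle\le|\zeta-\zeta^*|^2-|\zeta^+-\zeta^*|^2 .
\]
Summing, the average of $j$ points $\zeta'$ has duality gap at most $\mu/j$. So
\eqref{eq:mbo} costs $O(nh)$ queries.

With $J_i=0$ we can take $h=2K$, which gives $O(TnK)$. This also gives
$O(Tn\sqrt N)$ if $\sqrt N>K$. Otherwise, recompute all Jacobians, with $nN$
queries, once every $h=\lceil\sqrt N\rceil$ steps. Each step has length at most
$\varrho$, so the bound on $E_i$ holds. The total is
$O(nN+Tn\sqrt N)=O(Tn\sqrt N)$, since $\sqrt N\le K\le T$.\qed

\section{Proofs of Lemmas~\ref{lem:nostat} and~\ref{lem:scale}}\label{app:geometry}
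The first two derivatives of $\psi$ are bounded independently of $M$. So
$\delta_t$ has gradient blocks of norm $O(\nu^{-1/2})$ and a block diagonal Hessian
of norm $O(1)$. Hence the gradient and Hessian of $G_t$ are $O(1)$.

\subsection{Proof of Lemma~\ref{lem:nostat}}
Choose $c_*\in(0,1)$ with $\Psi'\ge c_*$ on $[\frac12,1]$, $\Psi\ge c_*$ on
$[\frac12,\infty)$, and $\Phi'\ge c_*$ on $[-1,1]$. Put $c_0=c_*/4$. Suppose that
$z_S\le1$ and that $(s_x,s_\tau,s_w)\in\partial f_0(\theta)$ has norm at most
$c_0$.

By the chain rule, this subgradient arises from one subgradient of each outer norm.
Let $g\in\reals^S$ be the resulting derivative with respect to $z$. The gates enter
$f_0$ as non-increasing functions of $z$, so
\begin{align}
g_t\le{}&-C_3\Big(2\eta'(-2z_t)+\Psi'(z_t)\big(1+\Phi(z_{t-1})\big)
+\Psi(z_{t+1})\Phi'(z_t)\Big)\nonumber\\
&+(C_1+C_2)\Gamma'(z_t)-\chi(\tau-t+1)\Gamma(z_{t-1})G_{t-1}(w)\Phi'(z_t),
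\label{eq:gt}
\end{align}
where $z_{S+1}=0$. Moreover, $|g_t|=O(1+C_1+C_2+C_3)$, and $g_t=0$ if $z_t\ge2$.
The constants $C_1,C_2,C_3,C_4$ are chosen in this order, in Steps 4, 3, 2, and 1.

\smallskip\noindent\emph{Step 1: $\|w\|<2$ and $\|g\|\le2c_0$.} As a function of
$\bar w=\pi_m(w)$, the first term of \eqref{eq:hard} is convex, non-negative, and
at most $C_1$ at $0$. Its subgradients $s$ thus satisfy
$\langle s,\bar w\rangle\ge-C_1$. If $\|w\|\ge2$, then $\|\bar w\|\ge2$, and the
radial component of $s_w$ is at least $C_4-C_1/2-C$. This exceeds $1$ for large
$C_4$. Similarly, $\|x\|\ge2a$ would give $\|s_x\|\ge C_4a-\|g\|>1$.

So both soft projections are the identity near $\theta$. We get $s_x=Ug+\mu x$,
where $U=(u_1,\dots,u_S)$, $\mu\ge0$, and $\mu=0$ unless $\|x\|>a$. By
\eqref{eq:gt}, $g_t\le0$ when $z_t\le0$. Hence
$\langle Ug,x\rangle=\langle g,z\rangle\ge-2\sqrt S\|g\|=-a\|g\|/2$, and
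\[
\|s_x\|^2\ge\|g\|^2-\mu\|x\|\|g\|+\mu^2\|x\|^2\ge\tfrac34\|g\|^2 .
\]

\noindent\emph{Step 2: the large coordinates of $z$ form a prefix.} Take
$C_3c_*^2\ge1+(C_1+C_2)\sup\Gamma'$. Then \eqref{eq:gt} gives $g_t\le-1$ in each of
three cases: $z_t\le-1$; $z_t\in[\frac12,1]$; and $|z_t|\le1$ with $z_{t+1}>1$.
Step 1 excludes them all. So there is a $t\in\{0,\dots,S-1\}$ such that $z_s>1$ for
$1\le s\le t$ and $z_s\in(-1,\frac12)$ for $s>t$. In particular,
$\sum_{s=1}^S\Gamma(z_s)=t$ and $\Gamma(z_t)=1$.

\smallskip\noindent\emph{Step 3: $\tau=t$.} Since $\sqrt\nu\|A_{i,e}\|\le m$ and
$\|w\|<2$, we have $\|\partial_\tau r_i\|\le C$. If $\tau\ne t$, then
$|s_\tau|\ge C_2-C(C_1+1)>1$ for large $C_2$.

\smallskip\noindent\emph{Step 4: $G_t(w)=1$.} We may assume that $t$ is locked; let
$e$ be its epoch. Near $w$, and apart from gate $t$, the dependence of $f_0$ on $w$
is through the convex function
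\[
H(w)=\frac{C_1}\nu\sum_i\|\Lambda(\sqrt\nu A_{i,e}w_i-b_{i,t})\|_p+C_4B_1(w).
\]
So $H$ has a subgradient of norm at most $c_0+\|\nabla G_t\|\le C$ at $w$. It
vanishes at the point with blocks $A_{i,e}^{-1}b_{i,t}/\sqrt\nu$, which has norm at
most $1$. By convexity, $H(w)\le3C$. Now \eqref{eq:embed}, \eqref{eq:lock}, and
$\psi(r)\le\|r\|/2$ give $\delta_t(w)\le O(1/C_1)+\gamma^2/2$. This is at most
$\gamma^2$ for large $C_1$.

\smallskip Finally, $\Gamma'(z_{t+1})=0$, so \eqref{eq:gt} gives
$g_{t+1}\le-\Phi'(z_{t+1})\le-c_*$. This contradicts Step 1.\qed

\subsection{Proof of Lemma~\ref{lem:scale}}
Assign $\lfloor n/(3\nu)\rfloor$ samples to each $\Lambda r_i$, and
$\lfloor n/3\rfloor$ samples to $\tau-\sum_t\Gamma(z_t)$. Assign the other samples
to the sum of the remaining terms plus $2C_3S+1$, which is non-negative. Scalars
are embedded in $\reals^N$ by \eqref{eq:embed} with equality. After multiplying each
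residual by a factor $O(1)$, the objective \eqref{eq:problem} equals $f_0$ plus a
constant.

We next bound derivatives. As functions of $z$, both $P$ and $\sum_t\Gamma(z_t)$
have gradient $O(\sqrt S)$ and a tridiagonal Hessian with bounded entries.
Composing with $\pi_{2a}$ adds $O(\sqrt S/a)=O(1)$ to the Hessian. For each $\tau$,
at most one factor $\chi(\tau-t)$ and one factor $\rho(\tau/m-3e)$ is non-zero. The
terms with $\chi$ thus have first and second derivatives $O(1)$. The map
$(\tau,w)\mapsto\rho(\tau/m-3e)\pi_m(w)$ has first derivative $O(1)$ and second
derivative $O(1/m)$, and it is multiplied by a matrix of norm at most $m$.

Hence \eqref{eq:class} holds with $C(\sqrt S+m)$ and $C$ in place of $L$ and
$\beta$, for some $C\ge1$, and the initial gap is at most $CS$. Replace each
$F_i(\theta)$ by $\alpha F_i(\theta/s)$, where
\[
s=\frac{2C\eps}{c_0\beta},\qquad\alpha=\frac{2\eps s}{c_0}.
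\]
The three bounds become $O(\eps(\sqrt S+m))$, $\beta$, and $O(S\eps^2/\beta)$. Let
$S$ be the largest multiple of $3m$ below $c'T$, for a small constant $c'$. Since
$m\le4cK$ and $\sqrt T\le K\le T$, a small enough $c$ gives $S\ge c'T/2$ and a valid
instance.

Let $\theta$ be $\eps$-stationary. In the original scale, $\hat\theta$ has a
subgradient of norm at most $c_0/2$ and lies within $c_0/(4C)<1/2$ of $\theta$. By
Lemma~\ref{lem:nostat}, $z_S>1$ at $\hat\theta$. Since $z_S$ is $1$-Lipschitz,
$z_S>1/2$ at $\theta$.\qed

\section{Proof of Lemma~\ref{lem:unitary}}\label{app:unitary}
\subsection{A Martingale of Resolvents}
Consider a procedure that adaptively multiplies vectors by a Haar unitary $O$ or by
$O^*$, possibly using independent side information. At each time it knows $O$ on a
complex subspace $\mathcal D$. Let $V$ equal $O$ on $\mathcal D$ and $0$ on
$\mathcal D^\perp$. By invariance and induction, $O-V$ is, given the past, a uniform
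isometry from $\mathcal D^\perp$ onto $(O\mathcal D)^\perp$. Put
\[
R=(I-\lambda V)^{-1},\qquad H=R+R^*-I,
\]
and let $R_O,H_O$ be the same matrices for $V=O$. Multiplying $O-V$ by a uniform
phase preserves its law. The conditional mean of $O^j$ is therefore $V^j$. So $R$
and $H$ are the conditional means of $R_O$ and $H_O$. They are martingales with mean
$I$.

Direct multiplication gives
\begin{equation}\label{eq:H}
H=R(I-\lambda^2VV^*)R^*=R^*(I-\lambda^2V^*V)R .
\end{equation}
Let $\Pi$ and $\Pi'$ project onto $\mathcal D^\perp$ and $(O\mathcal D)^\perp$. Since
$\|R\|\le k$, we obtain
\begin{equation}\label{eq:dom}
R\Pi'R^*\preceq H,\qquad R^*\Pi R\preceq H,\qquad0\preceq H\preceq2kI .
\end{equation}
Also $\|\Pi R\Pi'\|\le1$. Indeed, if $v\perp O\mathcal D$ and $y=Rv$, then
$y=v+\lambda Vy$ is an orthogonal sum, so
$\|\Pi y\|^2=\|y\|^2-\|Vy\|^2\le\|v\|^2$.

\begin{lemma}\label{lem:step}
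Let $\dim\mathcal D\le D/4$, and let one more product change $R$ to $R'$. Given the
past, for all vectors $\alpha,\zeta$,
\begin{gather*}
\E|\alpha^*(R'-R)\zeta|^2\le\frac2D(\alpha^*H\alpha)(\zeta^*H\zeta),\\
\E\|(R'-R)\zeta\|^2\le\frac{2\tr H}D\,\zeta^*H\zeta,\qquad
\E\|R'-R\|_F^2\le\frac{4k\tr H}D .
\end{gather*}
\end{lemma}
\begin{proof}
An informative product adds $vu^*$ to $V$, with unit vectors $u\perp\mathcal D$ and
$v\perp O\mathcal D$. By the Sherman--Morrison formula,
\[
R'-R=\frac{\lambda Rvu^*R}{1-\lambda u^*Rv}.
\]
For a product with $O$, the vector $u$ is determined by the past, and $v$ is uniform
on a complex sphere in dimension $D'\ge3D/4$. The linear form
$v\mapsto\lambda u^*Rv$ has norm less than $1$. Expand the denominator in a
geometric series. Terms of different degrees in $v$ are orthogonal, so H\"older's
inequality gives
\[
\E\frac{|\alpha^*Rv|^2}{|1-\lambda u^*Rv|^2}
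\le\|\Pi'R^*\alpha\|^2\sum_{j\ge1}\E|v_1|^{2j}=\frac{\|\Pi'R^*\alpha\|^2}{D'-2}.
\]
Here $v_1$ is one coordinate of $v$, and $|v_1|^2$ has the
$\mathrm{Beta}(1,D'-1)$ distribution. By \eqref{eq:dom},
\[
\E|\alpha^*(R'-R)\zeta|^2\le\tfrac2D(\alpha^*H\alpha)\,|u^*R\zeta|^2 .
\]
The first claim follows from $|u^*R\zeta|^2\le\zeta^*H\zeta$. The second follows by
summing over a basis of vectors $\alpha$. For the third, sum also over $\zeta$ and
use $\|R^*u\|^2\le2k$. A product with $O^*$ is handled by taking adjoints, under
which the first and third claims are symmetric.\qed
\end{proof}

Let $\xi$ be an independent uniform unit vector. Put $X=\xi^*H_O\xi$ and
$Y=\tr H_O/D$; both have mean $1$. We have $\E|\tr O^j|^2=\min\{j,D\}$ for $j\ge1$
\cite{de}, and different powers are orthogonal by phase invariance. Hence
$\E Y^2\le1+2k^2/D^2$. Moreover,
\[
\E[X^2\mid O]=\frac{(\tr H_O)^2+\tr H_O^2}{D(D+1)}\le Y^2+\frac{2kY}D .
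\]
Therefore
\begin{equation}\label{eq:moments}
\E X^2,\ \E Y^2\le1+4k/D\le2 .
\end{equation}

\begin{lemma}\label{lem:mean}
Suppose that the procedure makes at most $\gamma D$ products, then receives $\xi$,
and then makes at most $2\ell$ more products. At the end,
$\E\|R\xi\|^2\le13\ell$.
\end{lemma}
\begin{proof}
Martingale increments are orthogonal, and $\E\tr H=D$. When $\xi$ arrives,
Lemma~\ref{lem:step} thus gives
$\E\|R\xi\|^2=\E\|R\|_F^2/D\le1+4k\gamma=1+4\ell$. From then on, $\xi^*H\xi$ and
$\tr H/D$ are conditional means of $X$ and $Y$. By Lemma~\ref{lem:step},
\eqref{eq:moments}, and the Cauchy--Schwarz inequality, each further product adds at
most $4$.\qed
\end{proof}

\begin{lemma}\label{lem:norm}
With probability at least $0.97$, the key in \eqref{eq:unitary} satisfies
$\|\kappa\|\ge\sqrt\gamma/20-2\gamma$.
\end{lemma}
\begin{proof}
We have $R_O\tilde b=\ell R_O\xi-q$, where
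$q=\sum_{j<\ell}(\ell-1-j)(\lambda O)^j\xi$. By phase invariance,
$\E\|q\|^2\le\ell^3$ and $\E\|\tilde b\|^2\le\ell$. By \eqref{eq:H},
$\|R_O\xi\|^2=X/(1-\lambda^2)\ge kX/2$. By Markov's inequality and
\eqref{eq:moments}, each of the events
\[
\|q\|\le10\ell^{3/2},\qquad\|\tilde b\|\le10\sqrt\ell,\qquad X\ge\tfrac12
\]
has probability at least $0.99$. Together they give
\[
\|A^{-1}b\|\ge\frac{\ell\sqrt k/2-10\ell^{3/2}}{10k\sqrt\ell}
=\frac{\sqrt\gamma}{20}-\gamma .
\]
The claim follows from \eqref{eq:lock}.\qed
\end{proof}

\subsection{Simulating the Phases}
We carry out the phases of Sec.~\ref{sec:phases} using only products with the
$O_{i,e}$ and their adjoints. For a locked stage $t$, the simulator does the
following.
\begin{enumerate}
\item It draws the $\xi_{i,t}$ and computes each $b_{i,t}$ with at most $\ell$
products.
\item It answers the previous closing query and a dry run of $Q$ queries, all by
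$F^{(t)}$. An answer needs at most three products, which we call \emph{requested}.
There are at most $3(Q+1)=\gamma\ell\nu$ of them.
\item It computes each $\kappa_{i,t}$ with at most $J$ products. If a query of the
dry run touches, it rewinds the algorithm to the first such query.
\end{enumerate}
For an unlocked stage it only answers the previous closing query.

Call an epoch \emph{spoiled} once its matrices have received more than
$300m\gamma\ell\nu$ requested products. At most $S/(300m)$ epochs, that is, at most
$1\%$ of them, are ever spoiled. So it suffices to fix a locked $t$ and to bound by
$0.1$ the probability that its phase is short while its epoch $e$ is unspoiled
before item~1.

An unspoiled epoch has received at most
$300m\gamma\ell\nu+m\nu(\ell+J)\le3m\nu J=\gamma^2D\nu$ products in total. Call $i$
\emph{good} if $O_{i,e}$ receives at most $\gamma D$ products before item~1 and at
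most $\ell$ in item~2. If the epoch is unspoiled, all but $2\gamma\nu$ indices are
good.

We now drop $t$ and $e$ from the notation. Let $R_i$ and $R_i'$ be the resolvents
for $O_i$ after items 2 and 3. After item~3, the known part of $O_i$ reproduces the
sum that defines $\kappa_i$, so $\|\kappa_i-R_i'b_i/k\|\le\gamma^2$. If the epoch is
unspoiled and a query $w$ of the dry run touches, then \eqref{eq:touch} gives
\begin{equation}\label{eq:split}
\frac1\nu\sum_i\|\kappa_i\|\le7\gamma
+\frac1{\nu k}\sum_{i\text{ good}}\|R_ib_i\|
+\frac1{\nu k}\sum_{i\text{ good}}\operatorname{Re}\hat w_i^*(R_i'-R_i)b_i .
\end{equation}
We bound the three sums.

\smallskip\noindent\emph{The left side.} By Lemma~\ref{lem:norm} and Markov's
inequality, with probability at least $0.94$ at least half of the keys satisfy the
bound of that lemma. The left side is then at least $\sqrt\gamma/40-\gamma$.

\smallskip\noindent\emph{The first sum on the right.} After item~1 we have
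$\tilde b_i=\sum_{j<\ell}(\lambda V_i)^j\xi_i$, and $V_i$ commutes with $R_i$. Hence
$\|R_ib_i\|\le\sqrt\ell\,\|R_i\xi_i\|$. Apply Lemma~\ref{lem:mean} to the simulator,
with all other matrices as side information, stopping it just before $i$ would cease
to be good. The term has mean at most $\sqrt{13}\,\ell/k\le4\gamma$. So it is at
most $400\gamma$ with probability at least $0.99$.

\smallskip\noindent\emph{The second sum on the right.} Condition on the end of
item~2. This fixes the good indices, the $b_i$, and the $Q$ queries. For each query,
the sum consists of at most $J\nu$ martingale increments. A good matrix receives at
most $\gamma D+2\ell+J\le D/4$ products. By Lemma~\ref{lem:step} and
\eqref{eq:dom}, each increment has second moment at most $8k^2/D$. The term thus has
mean zero and variance at most $8J/(D\nu)$. By Chebyshev's inequality, it exceeds
$\gamma$ for some query with probability at most
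\[
\frac{8JQ}{D\nu\gamma^2}\le\frac{8kJ}{3D}\le\gamma^2\le0.01 .
\]

Outside events of total probability $0.08$, inequality \eqref{eq:split} would give
$\sqrt\gamma/40\le409\gamma$. This is false for small $\gamma$. The expected
fraction of short locked phases is therefore at most $0.08+0.01<1/8$.\qed

\end{document}
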